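\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The smallest singular value of randomly signed\\ regular matrices with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be a deterministic $n\times n$ matrix of zeros and ones with $d$ ones in every row and column, and let $\Xi$ have independent uniform signs as entries. Assume that the spectral gap $\Delta=d-s_2(Q)$ is at least $(\log n)^{C_0}$, where $C_0$ is an absolute constant. We prove that for large $n$ and all $\varepsilon\ge0$,
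\[
\Pp\big(s_n(Q\circ\Xi)\le \varepsilon\sqrt d/n\big)\le C\varepsilon+e^{-\Delta^c},
\]
and that $n\,s_n(Q\circ\Xi)/\sqrt d$ converges to Edelman's law for real Gaussian matrices. Up to the power of the logarithm, the condition on $\Delta$ cannot be weakened. Both results hold for doubly stochastic variance profiles with the analogous gap and independent real sub-Gaussian entries. The proof exposes the rows in random order and repeatedly rescales the kernel of the exposed rows.
\end{abstract}

\section{Introduction and Main Results}\label{sec1}

Write $s_1(B)\ge\dots\ge s_n(B)$ for the singular values of a real $n\times n$ matrix $B$. For most random ensembles the size of $s_1(B)$ is easy to find. The difficulty in estimating the condition number lies in $s_n(B)=\|B^{-1}\|^{-1}$.

For a matrix $G_n$ with independent standard Gaussian entries, Edelman \cite{Ede} showed that
\begin{equation}\label{eq:edelman}
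\Pp\big(s_n(G_n)\le t n^{-1/2}\big)\longrightarrow 1-e^{-t-t^2/2},\qquad t\ge0 .
\end{equation}
Two theorems carry this picture over to i.i.d.\ sub-Gaussian entries. Rudelson and Vershynin \cite{RV} proved the bound $\Pp(s_n\le\varepsilon n^{-1/2})\le C\varepsilon+e^{-cn}$, and Tao and Vu \cite{TV} proved that the limit \eqref{eq:edelman} is universal. Che and Lopatto \cite{CL} later obtained universality for sparse ensembles of Erd\H{o}s--R\'enyi type.

A second line of work concerns the Hadamard product $Q\circ\Xi$ of a constrained $\{0,1\}$-matrix $Q$ with an independent sign matrix $\Xi$. Cook \cite{Cook17} took for $Q$ the adjacency matrix of a random $d$-regular digraph, and bounded the singularity probability by $O(d^{-1/4})$ when $d\ge C\log^2n$. Yu \cite{Yu}, building on the work of Tran \cite{Tran}, proved the Rudelson--Vershynin bound when the rows of $Q$ are independent and have exactly $n/2$ ones. Liang, Shi, Yu and Yu \cite{LSYY} proved it for Cook's model when $\min(d,n-d)$ is proportional to $n$.

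In these models both the support and the signs are random. This paper asks what is really needed from the support. For a deterministic support, lower bounds of the right order were obtained by Rudelson and Zeitouni \cite{RZ} and Cook \cite{Cook18} under a broad connectivity assumption, and in \cite{LSYY} under a well-spreadness assumption. These assumptions require a positive proportion of non-zero entries in every row, and the results do not identify the limit law. Sparser deterministic supports have been studied in connection with the circular law \cite{JJLO,Tik,HS}. There one needs bounds for shifted matrices, and bounds far below the expected order are enough.

We show that a polylogarithmic spectral gap of the support gives both the optimal lower tail and the limit law. No assumption on density, girth, codegrees or symmetry is made.

We work in the following setting. Let $S$ be a deterministic $n\times n$ doubly stochastic matrix with entries $S_{ij}\le1/d$, and put
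\[
\gamma:=1-s_2(S),\qquad \Delta:=d\gamma .
\]
Let $\xi_{ij}$ be independent real random variables with mean zero, variance one and $\|\xi_{ij}\|_{\psi_2}\le K$, and let
\[
M:=\big(\sqrt{S_{ij}}\,\xi_{ij}\big)_{i,j\le n}.
\]
The main example is $S=Q/d$, where $Q$ is a $\{0,1\}$-matrix with all line sums $d$ and the $\xi_{ij}$ are signs. Then $M=d^{-1/2}Q\circ\Xi$ and $\Delta=d-s_2(Q)$.

\begin{theorem}\label{thm:tail}
There is an absolute constant $C_0$, and there are $C,c,n_0>0$ depending only on $K$, such that the following holds. If $n\ge n_0$ and $\Delta\ge(\log n)^{C_0}$, then for all $\varepsilon\ge0$,
\[
\Pp\big(s_n(M)\le\varepsilon/n\big)\le\Pp\big(\|M^{-1}\|_{\HS}\ge n/\varepsilon\big)\le C\varepsilon+e^{-\Delta^c}.
\]
Here $\|M^{-1}\|_{\HS}=\infty$ if $M$ is singular.
\end{theorem}

\begin{theorem}\label{thm:law}
Under the assumptions of Theorem \ref{thm:tail},
\[
\sup_{t\ge0}\Big|\Pp\big(s_n(M)\le t/n\big)-\big(1-e^{-t-t^2/2}\big)\Big|\le C\Delta^{-c}.
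\]
Moreover, for fixed $q$ and $K$, the vector $(n\,s_{n+1-j}(M))_{j\le q}$ has the same limit in distribution as $(\sqrt n\,s_{n+1-j}(G_n))_{j\le q}$.
\end{theorem}

\begin{remark}\label{rem:examples}
With $C_1:=C_0+1$, both theorems apply to the following supports.
\begin{enumerate}
\item Any family of expanders, $s_2(Q)\le(1-c)d$, of degree $d\ge(\log n)^{C_1}$. By \cite{TY,Zhu}, this includes almost all supports in Cook's model for every $(\log n)^{C_1}\le d\le n$.
\item Every $d$-regular support with $d\ge n/2+(\log n)^{C_1}$, since $s_2(Q)\le n-d$.
\item The periodic band of width $d\ge n^{2/3}(\log n)^{C_1}$, for which $\Delta\ge cd^3/n^2$.
\end{enumerate}
Edelman's law also follows for the signed combinatorial matrices of \cite{Yu}, with any number $d\ge(\log n)^{C_1}$ of non-zero entries per row; see Section \ref{sec6}.
\end{remark}

\begin{remark}\label{rem:sharp}
As a condition on $\Delta$, the hypothesis is optimal up to the power of the logarithm. There are supports with $\Delta\ge c\log n$ for which $Q\circ\Xi$ is singular with probability $1-o(1)$. For Gaussian entries and profiles with $d=n/2$, Edelman's law can fail whenever $\Delta=o(\log^{-2}n)$. Both examples are in Section \ref{sec6}.

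We do not claim that the hypothesis is necessary for a particular geometry. For bands, the threshold is expected to be near $d=\sqrt n$. Also, for dense random supports our term $e^{-\Delta^c}$ is larger than the term $e^{-cn}$ in \cite{Yu,LSYY}.
\end{remark}

Both theorems rest on the following description of kernels. Let $R_1,\dots,R_n$ be the rows of $M$, and for $U\subset[n]$ let
\[
\V_U:=\{v\in\R^n:\langle R_i,v\rangle=0\text{ for all }i\notin U\}.
\]

\begin{theorem}\label{thm:flat}
Let $n\ge n_0(K)$, and let $k$ be an integer with $(\log n)^{200}\le k\le\Delta^{1/4}$. Let $U$ be a uniform $k$-subset of $[n]$, independent of $M$. With probability at least $1-\exp(-\frac12k^{1/100})$, we have $\dim\V_U=k$, and every unit vector $v\in\V_U$ satisfies
\begin{equation}\label{eq:flat}
\|v\|_\infty^2\le\frac{Ck}{n},\qquad
\max_{i\in[n]}\Big|n\sum_jS_{ij}v_j^2-1\Big|\le Ck^{-1/4}.
\end{equation}
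\end{theorem}

Thus the remaining $k$ rows act on $\V_U$ almost as Gaussian vectors do. Following Tao and Vu \cite{TV}, we then recover the small singular values of $M$ from a small random sample of the columns of $M^{-1}$.

To prove Theorem \ref{thm:flat} we expose the rows in random order. We measure the current kernel with a weighted sum of the covariance matrices of the rows not yet exposed. The overlaps of these covariances define a Markov chain on the unexposed rows. Exposing a row eliminates one state of the chain by a Schur complement, up to a small error which is mostly a matrix martingale increment. This makes the spectral gap grow. At regular intervals the gap allows us to correct the weights slightly, so that each unexposed row again has total variance exactly one. This stops the errors from being amplified.

Several ingredients come from elsewhere. The normalization is the scaling of positive semidefinite tuples of Gurvits and Samorodnitsky \cite{GS}. Barvinok \cite{Bar} alternated it with restriction to hyperplanes in order to bound mixed discriminants. Kwok, Lau and Ramachandran \cite{KLR} showed that a spectral gap keeps scalings close to the identity. Kyng and Sachdeva \cite{KS} analysed elimination in random order with matrix martingales. Our Markov chain plays the role of the diffusion profile in the theory of Hermitian band matrices \cite{EKYY,YY}.

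\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Inequalities between symmetric matrices refer to the positive semidefinite order. The all-ones vector and matrix are $\one$ and $J$. The constants $C,c>0$ depend only on $K$ and may change from line to line, and $n$ is always large in terms of $K$. Note that $\Delta\le d\le n$.

\subsection{Organization}
Section \ref{sec2} lists the concentration inequalities that we use. Section \ref{sec3} studies rescaling and the exposure of one row. Theorem \ref{thm:flat} is proved in Section \ref{sec4}, and Theorems \ref{thm:tail} and \ref{thm:law} in Section \ref{sec5}. Section \ref{sec6} contains the examples.

\section{Preliminaries}\label{sec2}

\begin{lemma}[Hanson--Wright inequality \cite{RV13}]\label{lem:HW}
Let $\xi$ have independent coordinates with mean zero, variance one and $\psi_2$-norm at most $K$. For every square matrix $X$ and $u\ge0$,
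\[
\Pp\big(|\xi^\top X\xi-\tr X|\ge u\big)\le2\exp\big(-c\min(u^2/\|X\|_{\HS}^2,\,u/\|X\|)\big).
\]
In particular, $\|\xi^\top X\xi-\tr X\|_{L^4}\le C\|X\|_{\HS}$.
\end{lemma}

\begin{lemma}[Matrix Freedman inequality \cite{Tro1}]\label{lem:Fr}
Let $(Y_s)$ be martingale differences with values in the symmetric $p\times p$ matrices. Suppose that $Y_s\le bI$ and that the conditional expectations of $Y_s^2$ sum to at most $\sigma^2I$. Then, with probability at least $1-pe^{-\Lambda}$, all partial sums are at most $(2\sigma\sqrt\Lambda+2b\Lambda)I$.
\end{lemma}

\begin{lemma}[Sampling without replacement]\label{lem:sample}
Let $U'$ be a uniform $m'$-subset of an $m$-set $U$, and let $(X_a)_{a\in U}$ be $p\times p$ matrices.
\begin{enumerate}
\item If $0\le X_a\le bI$ and $\mu=\frac{m'}m\|\sum_UX_a\|$, then for $u>0$,
\[
\Pp\Big(\Big\|\sum_{U'}X_a\Big\|\ge\mu+u\Big)\le p\exp\Big(-\frac{u^2}{2b(\mu+u)}\Big).
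\]
If $p=1$, then also $\Pp(\sum_{U'}X_a\le\mu/2)\le e^{-\mu/(8b)}$.
\item $\E\big\|\frac m{m'}\sum_{U'}X_a-\sum_UX_a\big\|_{\HS}^2\le\frac m{m'}\sum_U\|X_a\|_{\HS}^2$.
\end{enumerate}
\end{lemma}

Part (i) follows from \cite[Theorem 2.2]{Tro2}, and part (ii) is the usual variance computation.

\section{Rescaling and exposing one row}\label{sec3}

The covariance matrix of $R_i$ is $D_i:=\diag(S_{i1},\dots,S_{in})$. We have
\[
\sum_iD_i=I,\qquad\tr D_i=1,\qquad\tr(D_iD_{i'})=(SS^\top)_{ii'} .
\]

\begin{definition}
A \emph{state} consists of a set $U\subset[n]$, a subspace $\V\subset\R^n$ of dimension $|U|$, and positive weights $(t_a)_{a\in U}$ such that
\[
\langle v,w\rangle_t:=\sum_{a\in U}t_a\,v^\top D_aw
\]
is an inner product on $\V$. For a symmetric $n\times n$ matrix $B$, let $[B]$ be the operator on $\V$ with $\langle v,[B]w\rangle_t=v^\top Bw$. For $a,b\in U$ and $\varphi\in\R^U$, put
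\[
A_a:=t_a[D_a],\qquad\tau_a:=\tr A_a,\qquad T_{ab}:=\tr(A_aA_b),\qquad A_\varphi:=\sum_a\varphi_aA_a .
\]
The state is \emph{balanced} if $\tau_a=1$ for all $a$. Finally, let
\[
\lambda:=\max_{\varphi\perp\one,\ |\varphi|=1}\langle\varphi,T\varphi\rangle,\qquad h:=\frac{\lambda}{1-\lambda},
\]
with $h=\infty$ if $\lambda\ge1$.
\end{definition}

Within a state, vectors and operators on $\V$ are written in a basis that is orthonormal for $\langle\cdot,\cdot\rangle_t$. Then $\sum_aA_a=I$, $\sum_a\tau_a=|U|$ and $\langle\varphi,T\varphi\rangle=\|A_\varphi\|_{\HS}^2$. The matrix $T$ is positive semidefinite, with non-negative entries and row sums $\tau_a$. Hence $L:=\diag(\tau)-T$ is a weighted graph Laplacian. For every operator $X$ on $\V$,
\begin{align}
\sum_a\big(\tr (A_aX)\big)^2&\le\max_a\tau_a\cdot\|X\|_{\HS}^2,\label{eq:bessel}\\
\sum_a\big(\tr (A_aX)\big)^2&\le\lambda\|X\|_{\HS}^2+(\tr X)^2/|U|.\label{eq:bessel2}
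\end{align}
The first bound holds because the Gram matrix $T$ has norm at most $\max_a\tau_a$. For the second, note that the numbers $\tr(A_aX)$ sum to $\tr X$. Their projection $\varphi$ onto $\one^\perp$ satisfies $|\varphi|^2=\tr(A_\varphi X)\le\sqrt\lambda\,|\varphi|\,\|X\|_{\HS}$.

\subsection{Rescaling}

\begin{lemma}\label{lem:balance}
Suppose that a state satisfies $|\tau_a-1|\le\beta$ for all $a$, that $g:=1-\lambda-\beta>0$, and that $\omega:=2\beta(1+\log n)/g\le1/4$. Then there is $\psi\in\R^U$ with $\|\psi\|_\infty\le\omega$ such that the weights $t_ae^{\psi_a}$ give a balanced state, with
\[
1-\lambda_{\mathrm{new}}\ge e^{-2\omega}g .
\]
This change of weights multiplies $\|[B]\|_{\HS}$, and also $\tr[B]$ when $B\ge0$, by a factor in $[e^{-\omega},e^{\omega}]$.
\end{lemma}

\begin{proof}
Let $\tau(\psi)$ and $L(\psi)$ correspond to the weights $t_ae^{\psi_a}$. They are the gradient and the Hessian of $\psi\mapsto\log\det\sum_ae^{\psi_a}A_a$.

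We first compare $L(\psi)$ with $L(0)$. Give $\mathcal H=\bigoplus_{a\in U}\R^n$ the squared norm $\sum_at_a|z_a|^2$, and embed $\V$ isometrically by $v\mapsto(D_a^{1/2}v)_a$. Let $\Pi$ be the orthogonal projection onto $\V$, and let $\varphi\in\R^U$ act on the $a$-th summand as multiplication by $\varphi_a$. Then
\[
\langle\varphi,L\varphi\rangle=\tr(\Pi\varphi^2)-\tr(\Pi\varphi\Pi\varphi)=\|(I-\Pi)\varphi\Pi\|_{\HS}^2 .
\]
This is the squared Hilbert--Schmidt norm of the map $\V\to\mathcal H/\V$ induced by $\varphi$, and that map does not depend on the weights. The new weights change the squared norms on $\V$ and on $\mathcal H/\V$ by factors between $e^{-\|\psi\|_\infty}$ and $e^{\|\psi\|_\infty}$. Therefore
\[
L(\psi)\ge e^{-2\|\psi\|_\infty}L(0)\ge e^{-2\|\psi\|_\infty}g\quad\text{on }\one^\perp .
\]

Let $\delta=\tau(0)-\one$, which is orthogonal to $\one$. Suppose that $\|\psi\|_\infty\le\omega$, so that $L(\psi)$ has gap at least $g':=e^{-1/2}g$. Since $e^{-sL(\psi)}$ is a stochastic matrix, the pseudoinverse satisfies
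\[
\|L(\psi)^+\delta\|_\infty\le\int_0^\infty\beta\min\big(1,\sqrt n\,e^{-g's}\big)\,ds\le\frac{\beta(1+\log n)}{g'}\le0.9\,\omega .
\]
So the solution of $\dot\psi=-L(\psi)^+\delta$, $\psi(0)=0$, exists up to time $1$ and satisfies $\|\psi\|_\infty\le\omega$. Along it, $\tau(\psi(s))=\one+(1-s)\delta$, and $\psi(1)$ is as required. The last assertion follows by comparing the two inner products on $\V$.
\end{proof}

\subsection{Exposing a row}

In this subsection we fix a state such that, for some $\beta\le1/4$,
\begin{equation}\label{eq:regular}
\|A_b\|\le\beta,\qquad|\tau_b-1|\le\beta\qquad(b\in U).
\end{equation}
Fix $a\in U$ and write $A=A_a$. To \emph{expose} $a$ is to replace $U$ by $U\setminus\{a\}$ and $\V$ by $\V\cap R_a^\perp$, keeping the other weights. Expectations here are over $R_a$.

Let $x\in\V$ represent the functional $v\mapsto\sqrt{t_a}\langle R_a,v\rangle$. Then $x=\Gamma\xi$, where $\xi=(\xi_{aj})_j$ and $\Gamma\Gamma^\top=A$. Put
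\begin{gather*}
W:=(I-A)^{-1},\qquad F:=W-I,\qquad\rho:=\frac1{\max(x^\top Wx,\,1/2)},\\
y:=\sqrt\rho\,Wx,\qquad Z:=F-yy^\top .
\end{gather*}
We always have $0\le F\le2A$, $|y|^2\le2$ and $0\le I+Z\le W$.

Call the exposure \emph{successful} if $x^\top Wx\ge1/2$. By Lemma \ref{lem:HW}, this fails with probability at most $2e^{-c/\beta}$. A successful exposure gives a new state, whose inner product is the form $I-A$ on $x^\perp$. If $(v_l)$ is an orthonormal basis for it, then $(W^{-1/2}v_l)$ is an orthonormal basis of $(W^{1/2}x)^\perp$ for the old inner product. Hence $\sum_lv_lv_l^\top=I+Z$. It follows that if two forms are represented by $B,B'$ in the old state and by $B_+,B'_+$ in the new one, then
\begin{equation}\label{eq:update}
\tr B_+=\tr B+\tr(ZB),\qquad\tr(B_+B'_+)=\tr\big((I+Z)B(I+Z)B'\big).
\end{equation}

For an operator $X$ and a symmetric operator $B$, put
\[
p(X):=\tr(AX),\qquad\eta(X):=y^\top Xy-p(X),\qquad e(B):=\tr(AB^2).
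\]
Then $p(B)^2\le2e(B)$ and $\|A^{1/2}BA^{1/2}\|_{\HS}^2\le\beta e(B)$.

\begin{lemma}\label{lem:moments}
Both $\E yy^\top-A$ and $\E Z$ lie between $-C\beta A$ and $C\beta A$. For every $X$,
\begin{equation}\label{eq:M2}
\|\eta(X)\|_{L^4}^2+\|\tr(ZX)\|_{L^4}^2\le C\big(\|A^{1/2}XA^{1/2}\|_{\HS}^2+\beta\,p(X)^2\big).
\end{equation}
The right side is at most $C\beta e(X)$ if $X$ is symmetric, and at most $Cp(X)^2$ if $X\ge0$.
\end{lemma}

\begin{proof}
Let $u=x^\top Wx-1=\xi^\top P\xi-1$, where $P=\Gamma^\top W\Gamma$. We have $0\le P\le2\beta I$ and $\tr P=1+O(\beta)$. Thus $|\E u|\le C\beta$ and $\|u\|_{L^4}\le C\sqrt\beta$. Also $|\rho-1|\le2|u|$ and $|\rho-1+u|\le2u^2$.

For $v\in\V$, write $v^\top Wx=\langle b,\xi\rangle$. Then $|b|^2=v^\top WAWv=(1+O(\beta))v^\top Av$, and
\[
\operatorname{Cov}\big(u,\langle b,\xi\rangle^2\big)=2b^\top Pb+\sum_j(\E\xi_j^4-3)P_{jj}b_j^2=O(\beta|b|^2).
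\]
Moreover $\E u^2\langle b,\xi\rangle^2\le C\beta|b|^2$ by the Cauchy--Schwarz inequality. Therefore
\[
\E(v^\top y)^2=\E\rho\langle b,\xi\rangle^2=(1+O(\beta))v^\top Av .
\]
Since $F-A=A^{1/2}FA^{1/2}$ lies between $0$ and $2\beta A$, the first assertion follows.

For \eqref{eq:M2}, let $\widetilde X=A^{1/2}XA^{1/2}$ and $z=Wx$. Then
\[
\eta(X)=\rho\big(z^\top Xz-\E z^\top Xz\big)+\rho\tr\big((W^2-I)\widetilde X\big)+(\rho-1)p(X).
\]
The first term has $L^4$-norm at most $C\|\widetilde X\|_{\HS}$ by Lemma \ref{lem:HW}. So does the second, because $\|W^2-I\|_{\HS}\le C$. The third has $L^4$-norm at most $C\sqrt\beta\,|p(X)|$. Finally, $\tr(ZX)=\tr(F\widetilde X)-\eta(X)$ and $\|F\|_{\HS}\le C$.
\end{proof}

The main change in $\tr(BB')$ is the term $p(B)p(B')$. We denote the remainder by
\[
N(B,B'):=\tr\big((I+Z)B(I+Z)B'\big)-\tr(BB')-p(B)p(B').
\]

\begin{lemma}\label{lem:gram}
For every symmetric $B$,
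\begin{enumerate}
\item $|N(B,B)|\le C(|By|^2+e(B))\le C\|B\|^2$;
\item $|\E N(B,B)|\le C\beta e(B)$;
\item $\sum_{b\in U}\E N(B,A_b)^2\le C\beta^2e(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from
\[
N(B,B)=2\tr(ZB^2)+\tr(ZBZB)-p(B)^2
\]
and $|\tr(ZBZB)|\le\|ZB\|_{\HS}^2$. For the other parts, put $X=FBF-2yy^\top BF$ and expand:
\begin{equation}\label{eq:expand}
N(B,B')=2\tr(ZBB')+\tr(XB')+\eta(B)\eta(B')+p(B)\eta(B')+\eta(B)p(B').
\end{equation}

(ii) Take $B'=B$. By Lemma \ref{lem:moments}, we have $\E|By|^2\le Ce(B)$, and both $|\E\tr(ZB^2)|$ and $\E\eta(B)^2$ are at most $C\beta e(B)$. Next, $|\tr(XB)|\le C\beta(e(B)+|By|^2)$. Lastly, $\E yy^\top-A=A^{1/2}\Theta A^{1/2}$ with $\|\Theta\|\le C\beta$, so
\[
|\E\eta(B)|\le C\beta\|A^{1/2}\|_{\HS}\|BA^{1/2}\|_{\HS}\le C\beta\sqrt{e(B)} .
\]
Together with $p(B)^2\le2e(B)$, this proves (ii).

(iii) Take $B'=A_b$, and note that $\sum_bA_b^2\le\beta I$. By \eqref{eq:M2} and \eqref{eq:bessel},
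\[
\sum_b\E\big(\tr(ZBA_b)\big)^2\le C\beta\sum_b\|A^{1/2}BA_b\|_{\HS}^2+C\beta\|AB\|_{\HS}^2\le C\beta^2e(B).
\]
By \eqref{eq:bessel} again,
\[
\sum_b\big(\tr(XA_b)\big)^2\le2\|X\|_{\HS}^2\le C\beta^2\big(e(B)+|By|^2\big).
\]
Each of the last three terms in \eqref{eq:expand} has second moment at most $C\beta e(B)e(A_b)$, and $\sum_be(A_b)\le2\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:flat}}\label{sec4}

Throughout this section,
\[
\Lambda:=k^{1/100}\ge\log^2n,\qquad\kappa:=k^{-5/2}.
\]
In any state, define for $i,i',j\in[n]$
\[
\Phi_j:=1+\tr[e_je_j^\top],\qquad\Psi_{ii'}:=\kappa+\big\|[D_i-D_{i'}]\big\|_{\HS}^2 ,
\]
where $(e_j)$ is the standard basis of $\R^n$. These quantities will give the two bounds in \eqref{eq:flat}.

\subsection{One round of exposures}

Fix a balanced state with $|U|=m>k$, and a number $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
\alpha(1+h)\le2\Lambda/k .
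\end{equation}
Put $\beta:=\Lambda^2\alpha$. Call a state \emph{admissible} if, for all its unexposed rows $a$ and all $i\in[n]$,
\[
\|A_a\|\le\alpha,\qquad|\tau_a-1|\le\beta,\qquad\|[D_i]\|\le\alpha,\qquad\tr[D_i]\le2 .
\]
In a \emph{round} we expose $\min(\lceil m/\Lambda\rceil,m-k)$ rows of $U$ in uniformly random order. We stop early if an exposure is unsuccessful or the current state is not admissible.

\begin{proposition}\label{prop:round}
With probability at least $1-n^3e^{-\Lambda}$, every exposure in the round is successful, and every state reached, including the last one, has the following properties. Primes refer to that state.
\begin{enumerate}
\item $|\tr[D_i]'-\tr[D_i]|\le\beta/2$ for all $i$.
\item $1+h'\le(1+\Lambda^{-5})\big(1+\frac{m'}mh\big)$.
\item $\Phi_j'\le(1+C\Lambda^{-3})\Phi_j$ for all $j$.
\item For all $i,i'$, we have $\Psi_{ii'}'\le(1+C\Lambda^{-3})\Psi_{ii'}$, provided that all earlier states of the round satisfy
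\begin{equation}\label{eq:proviso}
\lambda+\frac{(\tr[D_i-D_{i'}])^2}{k\kappa}\le\Lambda^{-2}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
There are at most $2m/\Lambda$ steps. In each of them the row $a$ is uniform among at least $m/2$ rows, and the exposure is unsuccessful with probability at most $e^{-\Lambda}$. We define all increments by \eqref{eq:update}, also at an unsuccessful step, and set them to zero after stopping. Means and second moments below are conditional on the past and include the average over $a$. To take this average we use $\sum_a\tr(A_aX)=\tr X$.

(i) Let $B=[D_i]$, so that $\tr B^2\le2\alpha$. The increment $\tr(ZB)$ is bounded by $C\alpha$. By Lemma \ref{lem:moments}, its mean is $O(\beta/m)$ and its second moment is $O(\beta\alpha/m)$. By Lemma \ref{lem:Fr}, outside probability $2e^{-\Lambda}$ all partial sums are bounded by
\[
C\big(\beta/\Lambda+\sqrt{\alpha\beta}+\alpha\Lambda\big)\le C\beta/\Lambda\le\beta/2 .
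\]

(ii) Let $U_s$ and $T_s$ belong to the state after $s$ steps, and let $a_s$ be the next exposed row. Let $N_s$ be the matrix $(N(A_b,A_{b'}))_{b,b'\in U_{s+1}}$ for this step, extended by zero to $U\times U$. By \eqref{eq:update},
\begin{equation}\label{eq:schur}
T_{s+1}(b,b')=T_s(b,b')+T_s(b,a_s)T_s(a_s,b')+N_s(b,b')\qquad(b,b'\in U_{s+1}).
\end{equation}

We first bound the sum of the $N_s$. In an admissible state $\|A_\varphi\|^2\le\alpha|\varphi|^2$, since $\sum_b(v^\top A_bv)^2\le\alpha$ for unit vectors $v$. So Lemma \ref{lem:gram}(i) gives $\|N_s\|\le C\alpha$. Furthermore,
\[
\sum_a\tr\big(A_a(A_\varphi-\varphi_aA_a)^2\big)\le2\|A_\varphi\|_{\HS}^2+2\sum_a\varphi_a^2\tr A_a^3\le C|\varphi|^2 .
\]
Apply Lemma \ref{lem:gram}(ii) and (iii) to $B=A_\varphi-\varphi_aA_a$, and average over $a$. The conditional mean of $N_s$ then has norm $O(\beta/m)$, and that of $N_s^2$ has norm $O(\beta^2/m)$. By Lemma \ref{lem:Fr}, outside probability $2ne^{-\Lambda}$,
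\begin{equation}\label{eq:noise}
\Big\|\sum_{s<s'}N_s\Big\|\le C\beta\qquad\text{for all }s'.
\end{equation}

Let $U'=U_{s'}$ and $T'=T_{s'}$, and let $\varphi\in\R^{U'}$ have sum zero. Extend $\varphi$ to $\chi\in\R^U$, backwards in time, by
\[
\chi(a_s):=\sum_{b\in U_{s+1}}T_s(a_s,b)\chi(b).
\]
Let $\chi_s$ be the restriction of $\chi$ to $U_s$. Using $T_s(a_s,a_s)\ge0$ and then \eqref{eq:schur}, we get
\begin{align*}
\langle\chi_s,(I-T_s)\chi_s\rangle&\le\langle\chi_{s+1},(I-T_s)\chi_{s+1}\rangle-\chi(a_s)^2\\
&=\langle\chi_{s+1},(I-T_{s+1})\chi_{s+1}\rangle+\langle\chi,N_s\chi\rangle .
\end{align*}
The initial state is balanced, so its Laplacian is $L=I-T_0$. Summing over $s$ and using \eqref{eq:noise},
\begin{equation}\label{eq:dirichlet}
\langle\varphi,(I-T')\varphi\rangle\ge\langle\chi,L\chi\rangle-C\beta|\chi|^2 .
\end{equation}
The vector $\chi$ is not adapted, but this is harmless because \eqref{eq:noise} bounds an operator norm.

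Write $\chi=\chi^\circ+\bar\chi\one$ with $\chi^\circ\perp\one$, and let $P$ be the coordinate projection onto $U'$. Since $\varphi$ has sum zero, $|P\chi^\circ|^2=|\varphi|^2+m'\bar\chi^2$. Hence
\begin{equation}\label{eq:chi}
|\chi|^2\le3|\chi^\circ|^2\le3(1+h)\langle\chi,L\chi\rangle,\qquad
|\varphi|^2\le\|PL^+P\|\,\langle\chi,L\chi\rangle .
\end{equation}

It remains to bound $\|PL^+P\|$. The matrix $H:=T_0L^+$ satisfies
\[
L^+\le I+H,\qquad\|H\|=h,\qquad0\le H\le(1+h)T_0 .
\]
In particular $H_{aa}\le(1+h)\alpha\le2\Lambda/k$. Apply Lemma \ref{lem:sample}(i) to the matrices $H^{1/2}e_ae_a^\top H^{1/2}$, with $\mu=m'h/m$ and $u=\frac12\Lambda^{-5}(1+\mu)$. Outside probability $ne^{-\Lambda}$ for each $m'$, we obtain
\[
\|PL^+P\|\le1+\|PHP\|\le\big(1+\tfrac12\Lambda^{-5}\big)(1+\mu).
\]
Since $\beta(1+h)\le2\Lambda^3/k$, this bound, \eqref{eq:dirichlet} and \eqref{eq:chi} give (ii).

(iii) and (iv) For either quantity, let $\zeta$ be its increment in one step divided by its current value. We claim that
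\begin{equation}\label{eq:zeta}
\zeta\le C\alpha,\qquad\E\zeta^2\le C\alpha/m,\qquad\E\zeta\le C\Lambda^{-2}/m,
\end{equation}
where for (iv) we also stop when \eqref{eq:proviso} fails. The first bound follows from $0\le I+Z\le(1+2\alpha)I$.

For $\Phi_j$, let $B=[e_je_j^\top]$. Given $a$, Lemma \ref{lem:moments} shows that the increment has mean at most $C\beta p(B)$ and second moment at most $Cp(B)^2\le C\alpha\Phi_jp(B)$. Averaging over $a$ gives \eqref{eq:zeta}.

For $\Psi_{ii'}$, let $B=[D_i-D_{i'}]$. The increment is $p(B)^2+N(B,B)$. Given $a$, its second moment is at most $Ce(B)^2\le C\alpha\Psi_{ii'}e(B)$, by Lemma \ref{lem:gram}(i) and \eqref{eq:M2} with $X=B^2$. Its mean is at most $p(B)^2+C\beta e(B)$. Averaging over $a$ and using \eqref{eq:bessel2} and \eqref{eq:proviso} gives \eqref{eq:zeta}.

By \eqref{eq:zeta}, $\zeta-\E\zeta\le C\alpha+C\sqrt{\alpha/m}\le C\Lambda/k$. Lemma \ref{lem:Fr} now shows that, outside probability $e^{-\Lambda}$, all partial sums of the $\zeta$ are at most
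\[
C\big(\Lambda^{-3}+\sqrt\alpha+\Lambda^2/k\big)\le C\Lambda^{-3}.
\]
Since $1+\zeta\le e^\zeta$, this proves (iii) and (iv). A union bound completes the proof.
\end{proof}

\subsection{Iteration}

Order the rows uniformly at random, and let $U^{(m)}$ be the set of the last $m$ rows. By Lemma \ref{lem:sample}(i) and $\Delta\ge k^4$, outside probability $n^2e^{-k^3/16}$,
\begin{equation}\label{eq:cover}
\sum_{a\in U^{(m)}}D_a\ge\frac m{2n}I\qquad\text{whenever }\frac mn\ge\frac\gamma{2k}.
\end{equation}

Start from the state $U=[n]$, $\V=\R^n$, $t\equiv1$. It is balanced, and $T=SS^\top$ gives $1+h\le1/\gamma$. Perform rounds until $k$ rows remain, and rescale by Lemma \ref{lem:balance} after each round. There are fewer than $\Lambda^2$ rounds.

For a round that starts with $m$ rows, put $\theta=m/n$. Call the round \emph{early} if $\theta\ge\gamma/k$, and \emph{late} otherwise. Late rounds exist, because $n\gamma/k\ge k^3$. We use
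\[
\alpha:=\frac{\Lambda}{\theta d}\ \text{ in early rounds},\qquad\alpha:=\frac\Lambda k\ \text{ in late rounds}.
\]
Discard the event that \eqref{eq:cover} fails, and the exceptional events of Proposition \ref{prop:round} for all rounds that begin in a balanced state satisfying \eqref{eq:alpha}. Their total probability is at most $e^{-\Lambda/2}$.

We show by induction that no round stops early, and that after $r$ rounds and rescalings the state is balanced and satisfies
\begin{gather}
|\log t_a|\le r\Lambda^4/k,\qquad|\tr[D_i]-1|\le4r\Lambda^4/k,\label{eq:I1}\\
h\le(1+2\Lambda^{-5})^r\big(\theta/\gamma+2r\Lambda^{-5}\big),\label{eq:I2}\\
\Phi_j\le2e^{r\Lambda^{-5/2}},\qquad\text{and}\qquad\Psi_{ii'}\le2\kappa e^{r\Lambda^{-5/2}}\ \text{ if }\theta<\gamma/k .\label{eq:I3}
\end{gather}
These bounds hold for $r=0$. Assume them for $r$. Then $t_a\in[1/2,2]$ and $h\le2\theta/\gamma+4\Lambda^{-3}$. In a late round this gives \eqref{eq:alpha} at once. In an early round,
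\[
\alpha(1+h)\le\frac{2\Lambda}{\theta d}+\frac{2\Lambda}{\Delta}\le\frac{4\Lambda k}{\Delta}\le\frac{2\Lambda}k .
\]
So Proposition \ref{prop:round} applies. By its part (i), every state reached in the round satisfies $|\tau_a-1|\le\beta$ and $|\tr[D_i]-1|\le4\Lambda^6/k$. To prove admissibility, it therefore suffices to show that $\|[D_i]\|\le\alpha/2$.

In an early round, \eqref{eq:cover} and $D_i\le I/d$ give
\begin{equation}\label{eq:ward}
\|[D_i]\|\le\frac8{\theta d}\le\frac\alpha2 .
\end{equation}
In a late round, part (ii) gives $\lambda\le6\Lambda^{-3}$ throughout. Together with the bound on the traces, this proves \eqref{eq:proviso}. By part (iv), all states reached satisfy $\Psi_{ii'}\le3\kappa$. Let $\bar t$ be the sum of the weights of the unexposed rows. Then
\begin{equation}\label{eq:isotropic}
\big\|[D_i]-\bar t^{-1}I\big\|=\Big\|\bar t^{-1}\sum_at_a[D_i-D_a]\Big\|\le2k^{-5/4}.
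\end{equation}
Since $\bar t\ge k/2$, we get $\|[D_i]\|\le3/k\le\alpha/2$. Thus in both cases the round runs to its end.

At the end of the round, Lemma \ref{lem:balance} applies with $g\ge1/(2+2h)$ and
\[
\omega\le C\beta(1+h)\log n\le\Lambda^4/k .
\]
The rescaling multiplies $1+h$, $\Phi_j$ and $\Psi_{ii'}$ by at most $1+C\Lambda^4/k$, and changes each $\tr[D_i]$ by at most $3\omega$. With Proposition \ref{prop:round}, this proves \eqref{eq:I1}--\eqref{eq:I3} for $r+1$, except for the bound on $\Psi_{ii'}$ after the last early round. There, \eqref{eq:ward} gives
\[
\|[D_i]\|_{\HS}^2\le C/(\theta d)\le Ck^{-3},
\]
so $\Psi_{ii'}\le2\kappa$. The induction is complete.

In the final state, $U=U^{(k)}$ is a uniform $k$-subset, and $\V=\V_U$ has dimension $k$. The bound \eqref{eq:isotropic} holds there with $k/2\le\bar t\le2k$. Hence, for all $v\in\V_U$ and $i\in[n]$,
\[
\bar t\,v^\top D_iv=\big(1+O(k^{-1/4})\big)\langle v,v\rangle_t .
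\]
Averaging over $i$ shows that $\frac{\bar t}n\sum_jv_j^2$ satisfies the same estimate. This gives the second bound in \eqref{eq:flat}. The first follows from $v_j^2\le\tr[e_je_j^\top]\,\langle v,v\rangle_t$ and $\Phi_j\le3$. \qed

\section{Proofs of Theorems \ref{thm:tail} and \ref{thm:law}}\label{sec5}

From now on all norms are the standard Euclidean ones. Put
\[
k:=\lfloor\Delta^{1/10}\rfloor,\qquad\ell:=\lfloor k^{1/24}\rfloor,\qquad k_1:=\lfloor\sqrt\ell\rfloor,
\]
and take $C_0$ so large that $k_1\ge(\log n)^{200}$.

\subsection{Reduction to a small matrix}

Suppose that $\dim\V_U=|U|$, and let the columns of $V$ be an orthonormal basis of $\V_U$, chosen as a function of the rows outside $U$. Let $Y_U$ be the square matrix with rows
\[
x_a:=\sqrt n\,V^\top R_a=\sum_j\xi_{aj}w_{aj},\qquad w_{aj}:=\sqrt{nS_{aj}}\,V^\top e_j\qquad(a\in U).
\]
Given $U$ and the rows outside $U$, the $x_a$ are independent. If all unit vectors of $\V_U$ satisfy \eqref{eq:flat}, then
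\begin{equation}\label{eq:rows}
\|\operatorname{Cov}(x_a)-I\|\le Ck^{-1/4},\qquad|w_{aj}|^2\le Ck/d\le Ck^{-9}.
\end{equation}
The matrix $M$ is invertible exactly when $Y_U$ is. In that case the columns $c_a:=M^{-1}e_a$, $a\in U$, lie in $\V_U$ and are biorthogonal to the rows $R_a$, $a\in U$. So
\begin{equation}\label{eq:columns}
(c_a)_{a\in U}=\sqrt n\,VY_U^{-1}.
\end{equation}

\begin{lemma}\label{lem:columns}
Outside an event of probability at most $n\exp(-\frac12k_1^{1/100})$, either $M$ is singular or
\begin{equation}\label{eq:fourth}
\sum_{a=1}^n|c_a|^4\le\frac{Ck_1}n\|M^{-1}\|_{\HS}^4 .
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th row of $M^{-1}$ is orthogonal to all columns of $M$ except the $j$-th. Apply Theorem \ref{thm:flat} to $M^\top$ with parameter $k_1$. Given $M$, any index $j$ belongs to the random subset with probability at least $1/n$. So, outside the stated probability, every row $u$ of $M^{-1}$ satisfies $\|u\|_\infty^2\le Ck_1|u|^2/n$. Summing over the rows gives $|c_a|^2\le Ck_1\|M^{-1}\|_{\HS}^2/n$ for all $a$, which implies \eqref{eq:fourth}.
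\end{proof}

\subsection{The lower tail}

The next lemma is the argument of \cite{RV} in dimension $k$, with a randomized least common denominator as in \cite{LTV}.

\begin{lemma}\label{lem:small}
Let $Y$ be a $k\times k$ matrix with rows $x_a=\sum_j\xi_{aj}w_{aj}$, where the $w_{aj}$ are deterministic and \eqref{eq:rows} holds. Then for all $\varepsilon\ge0$,
\[
\Pp\big(\|Y^{-1}\|_{\HS}\ge\sqrt k/\varepsilon\big)\le C\varepsilon+Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $\tilde\xi_{aj}$ be the difference of two independent copies of $\xi_{aj}$. For $u\in\R^k$ put
\[
q_a(u):=\Big(\sum_j\E\dist\big(\tilde\xi_{aj}\langle w_{aj},u\rangle,\mathbb Z\big)^2\Big)^{1/2}.
\]
This function is even, continuous and subadditive. Since $1-\cos2\pi s\ge8\dist(s,\mathbb Z)^2$, we have $|\E e^{2\pi i\langle x_a,u\rangle}|\le e^{-4q_a(u)^2}$. If $|u|\le k^3$ and $|\tilde\xi_{aj}|\le k$, then $|\tilde\xi_{aj}\langle w_{aj},u\rangle|\le1/2$ by \eqref{eq:rows}. Consequently,
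\begin{equation}\label{eq:q}
q_a(u)\ge|u|/2\qquad\text{for }|u|\le k^3 .
\end{equation}
For a unit vector $v$, define
\[
\mathcal D(v):=\inf\{s\ge k^3:q_a(sv)\le k\text{ for some }a\}.
\]
Esseen's inequality and \eqref{eq:q} give, for every $a$ and every $\varepsilon>0$ with $\varepsilon\ge1/\mathcal D(v)$,
\begin{equation}\label{eq:esseen}
\Pp\big(|\langle x_a,v\rangle|\le\varepsilon\big)\le C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}e^{-4q_a(sv)^2}ds\le C\varepsilon+Ce^{-4k^2}.
\end{equation}

The rows of $Y$ are independent, centered and sub-Gaussian, so $\|Y\|\le C\sqrt k$ outside probability $e^{-k}$. We claim that, outside a further probability $e^{-k}$, every unit vector $v$ orthogonal to $k-1$ of the rows has $\mathcal D(v)\ge e^k$.

Fix $a$ and $D\in[k^3,e^k]$. Consider all points $u=\mathcal D(v)v$ with $D\le|u|\le2D$ and $q_a(u)\le k$. By subadditivity and \eqref{eq:q}, two such points at distance at most $k^3$ are in fact at distance at most $4k$. A maximal $k^3$-separated set of them is therefore a $4k$-net, and it has at most $(CD/k^3)^k$ elements. If one of the points is orthogonal to $k-1$ rows and $\|Y\|\le C\sqrt k$, then some net point $u'$ satisfies $|\langle x_b,u'\rangle|\le k^2$ for those rows. By \eqref{eq:esseen}, this has probability at most
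\[
k\,(CD/k^3)^k(Ck^2/D)^{k-1}\le(C/k)^k .
\]
Summing over $a$ and over dyadic values of $D$ proves the claim.

Let $H_a$ be the span of the rows other than $x_a$. Apply \eqref{eq:esseen} to a unit normal of $H_a$, conditionally on those rows. By the claim,
\begin{equation}\label{eq:distance}
\Pp\big(\dist(x_a,H_a)\le\varepsilon\big)\le C\varepsilon+Ce^{-k}\qquad(\varepsilon\ge0).
\end{equation}
In particular, $Y$ is singular with probability at most $Cke^{-k}$.

For a fixed unit vector $b$, the covariance of $Y^\top b$ lies between $I/2$ and $2I$. So Lemma \ref{lem:HW} gives $\Pp(|Y^\top b|\le\sqrt k/2)\le2e^{-ck}$. Let $\delta>0$ be a small constant, and call a unit vector compressible if it is within $\delta$ of a vector with at most $\delta k$ non-zero coordinates. These vectors have a $4\delta$-net of size $(C/\delta)^{2\delta k}$. Hence, outside probability $Ce^{-ck}$, all of them satisfy $|Y^\top b|\ge c\sqrt k$. Every other unit vector has at least $\delta k$ coordinates of absolute value at least $\delta/\sqrt k$.

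Now let $0<\varepsilon\le1$. Let $g$ be an independent standard Gaussian vector, and put $z=(Y^\top)^{-1}g$. Suppose that $Y$ is invertible, that the bound for compressible vectors holds, and that $\|Y^{-1}\|_{\HS}\ge\sqrt k/\varepsilon$. By the Paley--Zygmund inequality, with conditional probability at least $c$ we have $|z|\ge\sqrt k/(2\varepsilon)$ and $|g|\le2\sqrt k$. Then $z/|z|$ is not compressible, so at least $\delta k$ coordinates satisfy $|z_a|\ge\delta/(2\varepsilon)$.

On the other hand, given $Y$, the coordinate $z_a$ is a centered Gaussian with standard deviation $1/\dist(x_a,H_a)$. By \eqref{eq:distance},
\[
\Pp\big(|z_a|\ge\delta/(2\varepsilon)\big)\le C\varepsilon+Ce^{-k}.
\]
Markov's inequality for the number of such coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]Let $U$ be a uniform $k$-subset. By Theorem \ref{thm:flat}, outside probability $e^{-\Delta^c}$ the matrix $Y_U$ is defined, and Lemma \ref{lem:small} applies to it conditionally. Its case $\varepsilon=0$ bounds the probability that $M$ is singular.

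Suppose that $M$ is invertible and satisfies \eqref{eq:fourth}. Apply Lemma \ref{lem:sample}(ii) to the numbers $|c_a|^2$. By Chebyshev's inequality and \eqref{eq:columns}, with conditional probability at least $1-Ck_1/k\ge1/2$,
\[\|Y_U^{-1}\|_{\HS}^2=\frac1n\sum_{a\in U}|c_a|^2\ge\frac k{4n^2}\|M^{-1}\|_{\HS}^2 .
\]
Lemmas \ref{lem:columns} and \ref{lem:small} therefore give
\[
\Pp\big(\|M^{-1}\|_{\HS}\ge n/\varepsilon\big)\le C\varepsilon+Ce^{-\Delta^c}.
\]
The factor $C$ in the last term is removed by decreasing $c$.
\end{proof}

\subsection{The limit law}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $U$ be a uniform $\ell$-subset of a uniform $k$-subset. By Theorems \ref{thm:flat} and \ref{thm:tail}, outside probability $e^{-\Delta^c}$ we have $\dim\V_U=\ell$, and \eqref{eq:rows} holds. Condition on such a choice of $U$ and of the rows outside $U$.

We first couple $Y_U$ with a Gaussian matrix. Let $f:\R^\ell\to\R$ be $1$-Lipschitz. Its convolution with $N(0,\sigma^2I)$ differs from $f$ by at most $\sigma\sqrt\ell$, and has third directional derivatives bounded by $C\sigma^{-2}$. By \eqref{eq:rows}, $\sum_j|w_{aj}|^3\le C\ell k^{-4}$. So replacing the $\xi_{aj}$ one at a time by standard Gaussians changes $\E f(x_a)$ by at most
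\[
2\sigma\sqrt\ell+C\sigma^{-2}\ell k^{-4}.
\]
Take $\sigma=1/k$, and use the covariance bound in \eqref{eq:rows}. It follows that $x_a$ is within Wasserstein distance $C\ell k^{-1/4}$ of $N(0,I)$. Coupling the rows separately, we obtain an $\ell\times\ell$ standard Gaussian matrix $G_\ell$ with
\[
\E\|Y_U-G_\ell\|\le C\ell^2k^{-1/4}\le C\ell^{-4}.
\]

Now remove the conditioning. Outside probability $C\ell^{-1/40}$, the following three bounds hold:
\begin{gather*}
\|Y_U-G_\ell\|\le\ell^{-3},\qquad\|M^{-1}\|_{\HS}\le\ell^{1/40}n,\\
\Big\|\sum_{a=1}^nc_ac_a^\top-\frac n\ell\sum_{a\in U}c_ac_a^\top\Big\|_{\HS}\le\ell^{-1/8}\|M^{-1}\|_{\HS}^2 .
\end{gather*}
The second is Theorem \ref{thm:tail}. The third follows from Lemmas \ref{lem:sample}(ii) and \ref{lem:columns}.

The first sum has eigenvalues $s_j(M)^{-2}$. By \eqref{eq:columns}, the non-zero eigenvalues of $\sum_{a\in U}c_ac_a^\top$ are $n\,s_j(Y_U)^{-2}$. Weyl's inequality gives, for all $j\le\ell$,
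\[
\Big|\big(n\,s_{n+1-j}(M)\big)^{-2}-\big(\sqrt\ell\,s_{\ell+1-j}(Y_U)\big)^{-2}\Big|\le\ell^{-3/40}.
\]
Therefore, whenever $\sqrt\ell\,s_{\ell+1-j}(G_\ell)\le\ell^{1/100}$,
\begin{equation}\label{eq:coupling}
\big|n\,s_{n+1-j}(M)-\sqrt\ell\,s_{\ell+1-j}(G_\ell)\big|\le C\ell^{-1/25}.
\end{equation}

By \cite[Theorem 1.3]{TV}, the convergence \eqref{eq:edelman} holds in dimension $\ell$ with error $O(\ell^{-c})$, uniformly in $t$. The limit law has a bounded density and a Gaussian tail. Since $\ell\ge\Delta^c$, the case $j=1$ of \eqref{eq:coupling} proves the first assertion. For fixed $q$, the vector $(\sqrt\ell\,s_{\ell+1-j}(G_\ell))_{j\le q}$ converges in distribution \cite{RR}, so \eqref{eq:coupling} also proves the second.
\end{proof}

\section{Examples}\label{sec6}

\subsection{Signed combinatorial matrices}
Let the rows of $Q$ be independent and uniform among the $\{0,1\}$-vectors with $d$ ones, where $(\log n)^{C_1}\le d\le n$. The matrix $S=Q/d$ has row sums one. With probability $1-o(1)$, Chernoff's inequality shows that its column sums are $1+O(\sqrt{\log n/d})$. Lemma \ref{lem:Fr}, applied to the outer products of the centered rows, shows that with probability $1-o(1)$ also $\|Q-\frac dnJ\|^2\le Cd\log n$.

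The state $U=[n]$, $\V=\R^n$, $t\equiv1$ then has $|\tau_a-1|\le C\sqrt{\log n/d}$ and $\lambda\le C\log n/d$. Lemma \ref{lem:balance} does not use the column sums of $S$, so it applies. It provides weights $t_a=1+o(1)$ for which
\[
S'_{aj}:=\frac{t_aS_{aj}}{\sum_bt_bS_{bj}}
\]
is doubly stochastic, with entries at most $2/d$ and $s_2(S')=o(1)$. This diagonal rescaling changes the singular values of the signed matrix by a factor $1+o(1)$. Theorem \ref{thm:law} yields
\[
\Pp\big(s_n(Q\circ\Xi)\le t\sqrt d/n\big)\longrightarrow1-e^{-t-t^2/2}.
\]
The case $d=n/2$ is the model of \cite{Yu}.

\subsection{Sharpness of the gap condition}
Let $n$ be even, and let $Q_0$ be a $d_0$-regular $\{0,1\}$-matrix of order $n/2$, with $d_0=\lfloor\frac14\log_2n\rfloor$ and $s_2(Q_0)\le d_0/2$. Form $Q$ by replacing each entry of $Q_0$ by a constant $2\times2$ block. Then $d=2d_0$ and $\Delta\ge d_0$. The columns of $Q$ form $n/2$ pairs with equal supports. After signing, the two columns of a pair are equal or opposite with probability $2^{1-d}\ge n^{-1/2}$, independently for different pairs. So $Q\circ\Xi$ is singular with probability $1-o(1)$.

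For the second example, let $S_0$ consist of two diagonal blocks of order $n/2$ with all entries $2/n$. Put $S=(1-\gamma)S_0+\gamma J/n$ and $d=n/2$, so that $\Delta=\gamma n/2$. With Gaussian entries, $M$ has the law of $M_0+\sqrt{\gamma/n}\,G_n$, where $M_0$ has profile $(1-\gamma)S_0$ and is independent of $G_n$. Let $\Sigma$ be the diagonal matrix of singular values of $M_0$. By rotation invariance, the singular values of $M$ have the same law as those of
\[
\Sigma^{1/2}(I+E)\Sigma^{1/2},\qquad E:=\sqrt{\gamma/n}\;\Sigma^{-1/2}G_n\Sigma^{-1/2}.
\]
Given $\Sigma$, we have $\E\|E\|_{\HS}^2=(\gamma/n)(\tr\Sigma^{-1})^2$. By \cite{Sza}, $\tr\Sigma^{-1}=O(n\log n)$ in probability. If $\Delta=o(\log^{-2}n)$, it follows that $\|E\|\to0$ in probability. Then $n\,s_n(M)$ has the same limit law as $n\,s_n(M_0)$. Applying \eqref{eq:edelman} to the two blocks gives
\[
\Pp\big(s_n(M)>t/n\big)\longrightarrow e^{-t-t^2/4},
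\]
which is not Edelman's law.

\end{document}
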